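# How Many Frequent Closed Itemsets Can a Batch Contain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of frequent closed itemsets in a random batch of transactions, for every source distribution and every batch size. Suppose the batch is mined at support $\sigma$, and the source, on $m$ items, has $N$ frequent closed itemsets at a lower support $\rho\sigma$. With probability $1-\delta$ the batch has at most $N+(mN/\delta)^{\max\{1,c\}}$ of them, for an explicit $c=c(\sigma,\rho)$. The exponent of $N$ is always optimal, and so is that of $m$ when $c\ge1$. There is a sharp transition at $\rho=(1-\sigma)^{(1-\sigma)/\sigma}$, which is about $1/e$ for small supports. Up to this value the expected number is at most $(m+1)N$, and beyond it the expectation can be exponential in $m$ even when $N=1$. For i.i.d. streams, we deduce a bound on the number of semi-frequent closed itemsets kept by the IncMine algorithm that holds for all window and batch sizes.

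**Keywords:** Data mining, data streams, closed itemsets, sampling, output-sensitive analysis

## 1 Introduction

Cutting a stream into short batches, mining each one, and merging the results is a standard way to find frequent closed itemsets. The IncMine algorithm of Cheng, Ke, and Ng [2] works this way. Quadrana, Bifet, and Gavaldà [9] implemented it and gave a PAC-style analysis of its accuracy. They also measured its memory, and found that most of it goes to mining the individual batches.

This raises a question that an accuracy analysis does not address. In a short batch, some infrequent itemsets look frequent by chance, and the miner must list them too. *Can a batch have far more frequent closed itemsets than the source it comes from?*

For ordinary frequent itemsets it can have exponentially more. The aim of this paper is to show that, for closed itemsets, the excess is polynomial with high probability, provided that the source is measured at a lower support. We determine the degree of the polynomial exactly. We also find the largest such support at which the *expected* number is guaranteed to be polynomial. This second question matters on streams, where the long-run cost is an average over many batches.

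Existing guarantees apply when the sample is large enough to contain no false positives, or when the data follow a specific probabilistic model. Our upper bound needs neither assumption. It also allows arbitrary drift among independent transactions, if the source is taken to be their average distribution.

## 2 Background

In this section we fix notation, review the closest results, and describe the part of IncMine that we need.

### 2.1 Closed Itemsets in Sources and Batches

There are $m\ge1$ items. Itemsets and transactions are sets of items, and a *source* $D$ is a distribution on transactions. Let $p(X)$ be the probability under $D$ that a transaction contains $X$, and let $L$ be the mean transaction length.

An itemset $X$ is *closed for $D$* if $p(X\cup\{x\})<p(X)$ for every $x\notin X$. If $p(X)>0$, the *closure* of $X$ is the intersection of the transactions of positive probability that contain $X$. It is closed and has the same probability as $X$. These notions apply to a batch through its empirical distribution.

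A *random batch from $D$* is a sequence of $B$ transactions obtained in one of two ways:

- The transactions are independent, and $D$ is the average of their distributions. This includes i.i.d. streams and drifting streams.
- The transactions are drawn uniformly without replacement from a database, and $D$ is the empirical distribution of that database. This includes a batch of a window whose contents arrive in random order.

Fix $\sigma,\rho\in(0,1)$ and put $\theta=\rho\sigma$. We study three numbers:

- $N$ counts the itemsets $X$ that are closed for $D$ and have $p(X)\ge\theta$. The closure of $\emptyset$ is one of them, so $N\ge1$.
- $M$ counts the *frequent closed itemsets* (FCIs) of the batch, that is, its closed itemsets of support at least $\sigma B$.
- $Z$ counts the *spurious* FCIs of the batch, those with $p(X)<\theta$.

The value $M$ governs the cost of mining, since the FCIs can be listed in time $M\cdot\mathrm{poly}(m,B)$ [14].

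### 2.2 Existing Bounds for Samples and Random Databases

Toivonen [13] mines a sample at a lowered threshold and checks the result using the *negative border*, the family of minimal infrequent itemsets. Riondato and Upfal [10] use the VC dimension to give a sample size at which all supports are accurate simultaneously. Riondato and Vandin [11] exclude false positives by controlling only the negative border. In our terms, these methods provide conditions under which $Z=0$. They do not bound $Z$ when the conditions fail.

Lhote, Rioult, and Soulet [8] count frequent and closed patterns in Bernoulli and Markovian databases. Bodini [1] has recently obtained precise asymptotics for closed patterns when all entries are i.i.d. These results concern particular sources.

Tatti, Moerchen, and Calders [12] study the probability that a given itemset stays closed under subsampling, without comparing the numbers of frequent closed itemsets.

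We know of no earlier bound on $M$ that is polynomial in $m$ and $N$ for all sources and batch sizes. Our proof starts from the negative border, as in [11, 13], and uses a fractional moment in the manner of Gallager [5].

### 2.3 IncMine

IncMine keeps a window of $w$ batches. It has a relaxation parameter $r\in(0,1]$ and an increasing sequence $r=r(1)\le\dots\le r(w)\le1$. It mines each batch at relative support $r\sigma$ and stores the *semi-FCIs* of the window.

We call $X$ a semi-FCI if, for some $k\le w$, it is closed in the last $k$ batches and has relative support at least $r(k)\sigma$ in them. This is our reading of [2]. The summary in [9] refers closedness to the older part of the window, and we make no claim about that variant.

One may also record as zero every batch support below $r\sigma B$. This only shrinks the family: recorded supports never exceed true ones, and an item implied by $X$ changes no recorded support when added to $X$.

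## 3 Analysis of the Batch Miner

In this section we state matching upper and lower bounds on $M$. Their proofs are in the appendices.

Logarithms are natural. Let $H$ be the binary entropy, and let
$$\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$
For $a\in[\sigma,1]$ define
$$g(a)=a\,H\big(\max\{\sigma/a,\,1/2\}\big),\qquad d(a)=\mathrm{KL}(a\|\theta),$$
and set
$$c=c(\sigma,\rho)=\max_{\sigma\le a\le1}\frac{g(a)}{d(a)},\qquad \mu=\min\Big\{m,\;1+\frac{2L}{\theta}\Big\}.$$

### 3.1 The upper bound

**Theorem 1** *For every source $D$, every $B\ge1$, and a random batch from $D$, we have $M\le N+Z$. Moreover, for every $\gamma\ge\max\{1,c\}$,*
$$E\big[Z^{1/\gamma}\big]\le\mu N\exp\big(-(1-c/\gamma)\,d(\sigma)B\big).\tag{1}$$
*In particular:*

1. *for every $\delta\in(0,1)$, with probability at least $1-\delta$, $\;M\le N+(\mu N/\delta)^{\max\{1,c\}}$;*
2. *if $c\le1$, then $E[M]\le(\mu+1)N$.*

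The exponent has a simple meaning. An itemset of probability $\theta$ occurs in $aB$ transactions with probability about $e^{-d(a)B}$. When it does, its supersets can single out up to $e^{g(a)B}$ large subsets of those transactions, each giving a different FCI. Thus $c$ is the largest ratio, on a logarithmic scale, between the damage done by a fluctuation and its rarity.

Letting $\gamma\to\infty$ in (1) gives $\Pr[Z>0]\le\mu Ne^{-d(\sigma)B}$, a large-sample bound of the usual kind. Practical batches can be far too short for it. In [9], batches of 500 transactions are mined at relative supports as low as $0.01$. With $\rho=1/2$ this gives $d(\sigma)B\approx1$. Statements 1 and 2 apply regardless.

Closedness is essential. Let the items be independent, each with probability $\theta/2$, so that only $\emptyset$ is $\theta$-frequent. For fixed $B$ and large $m$, about $(\theta/2)^Bm$ items occur in every transaction of the batch. The batch then has $2^{\Omega(m)}$ frequent itemsets.

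### 3.2 The lower bounds

**Theorem 2** *Fix $\sigma,\rho\in(0,1)$ and $\varepsilon>0$. For each statement below there is a sequence of sources, one for each $B$, with $m\to\infty$, such that an i.i.d. batch of size $B$ satisfies the statement as $B\to\infty$.*

1. *$N=1$, and $M\ge m^{c-\varepsilon}$ with probability $1-o(1)$.*
2. *$M\ge m^{1/\varepsilon}N^{c-\varepsilon}$ with probability $1-o(1)$.*
3. *Provided that $c>1$: $N=1$ and $E[M]\ge e^{\Omega(m)}$.*

Suppose that a bound $M=O(m^\alpha N^\beta)$ holds with probability at least $1/2$ for all sources and batch sizes. Statement 1 forces $\alpha\ge c$, however large $\beta$ is. Statement 2 forces $\beta\ge c$, however large $\alpha$ is.

We also need $\beta\ge1$. Indeed, for independent items of probability $\sigma^{1/(2m)}$, a long enough batch has $M=N=2^m$ with high probability. Hence the exponent of $N$ in Theorem 1 is always optimal, and that of $m$ is optimal whenever $c\ge1$.

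### 3.3 The exponent

**Proposition 1** *The exponent $c$ has the following properties.*

1. *$c\le1$ if and only if $\rho\le\rho^*(\sigma):=(1-\sigma)^{(1-\sigma)/\sigma}$.*
2. *For every $\sigma$,*
$$c(\sigma,\rho)\le c_0(\rho):=\max_{x\ge1}\frac{x\,H(\max\{1/x,1/2\})}{x\ln(x/\rho)-x+\rho}.$$
3. *For fixed $\sigma$ and $\rho\to1$,*
$$c(\sigma,\rho)\sim\frac{1-\sigma}{2(1-\rho)}\ln\frac1{1-\rho}.$$

Numerically, $c_0$ is about $1.6$, $3.7$, and $17$ at $\rho=0.5$, $0.7$, and $0.9$.

The critical ratio $\rho^*(\sigma)$ exceeds $1/e$ and tends to $1/e$ as $\sigma\to0$. The two theorems therefore give a dichotomy. The expected output of the batch miner is at most $(m+1)N$ when $\rho\le\rho^*(\sigma)$, and it admits no bound polynomial in $m$ and $N$ when $\rho>\rho^*(\sigma)$. In particular, measuring the source at support $\sigma/e$ always suffices, and $e$ cannot be replaced by a smaller constant valid for all $\sigma$.

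Since $c\to\infty$ as $\rho\to1$, Theorem 2(1) also rules out any polynomial bound that measures the source at $\sigma$ itself.

## 4 Analysis of IncMine

IncMine holds itemsets from many overlapping stretches of the stream. The exponential factor in (1) lets us add up their contributions.

**Corollary 1** *Run IncMine on an i.i.d. stream from $D$. Define $\theta,N,\mu,d,c$ with $r\sigma$ in place of $\sigma$. Let $\gamma\ge\max\{1,c\}$ and $\kappa=(1-c/\gamma)\,d(r\sigma)$. At any fixed time, with probability at least $1-\delta$, the number of semi-FCIs is at most*
$$N+\Big(\frac{\mu N}{\delta}\,\min\Big\{w,\frac1{\kappa B}\Big\}\Big)^{\gamma},$$
*where $1/0=\infty$.*

*Proof.* Every semi-FCI is an FCI, at relative support $r\sigma$, of the last $k$ batches for some $k\le w$. Let $Z_k$ count the spurious FCIs of those $kB$ transactions. By Lemma 1 below, the non-spurious ones belong, for all $k$, to the same family of $N$ itemsets. By subadditivity of $z^{1/\gamma}$ and (1),
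$$E\Big[\Big(\sum_kZ_k\Big)^{1/\gamma}\Big]\le\mu N\sum_{k=1}^we^{-\kappa kB}\le\mu N\min\Big\{w,\frac1{\kappa B}\Big\}.$$
Markov's inequality finishes the proof. ∎

For $\gamma>c$, this gives a polynomial bound valid for all $w$, all $B$, and all sequences $r(k)$.

Conversely, every FCI of the latest batch at support $r\sigma$ is a semi-FCI, so Theorem 2 applies to IncMine. The parameter conditions in the accuracy theorem of [9] do not prevent this. They involve neither $m$ nor $N$, and for fixed $w$ and $r<1$ they hold once $B$ is large.

## 5 Conclusions

With high probability, a random batch has only polynomially more frequent closed itemsets than its source has at a lower support, and the optimal exponent of $N$ is $\max\{1,c(\sigma,\rho)\}$. The mean obeys a polynomial bound exactly when $\rho\le(1-\sigma)^{(1-\sigma)/\sigma}$.

These are worst-case statements over sources, and we have not measured how closely real streams approach them. It remains to find the best exponent of $m$ when $c<1$, and to extend the analysis to dependent transactions.

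## Appendix A: Proof of Theorem 1

In both sampling models, every transaction of the batch has positive probability under $D$. We begin with a well-known fact.

**Lemma 1** *Every FCI of the batch is closed for $D$. Hence $M\le N+Z$.*

*Proof.* If $X$ is closed in the batch and $x\notin X$, some transaction of the batch contains $X$ but not $x$. That transaction has positive probability, so $p(X\cup\{x\})<p(X)$. ∎

Next we cover the infrequent itemsets by a few unlikely events.

**Lemma 2** *There is a collection $\mathcal A$ of at most $\mu N$ sets of transactions, each of probability at most $\theta$, with the following property. Whenever $p(X)<\theta$, some $A\in\mathcal A$ includes all the transactions of positive probability that contain $X$.*

*Proof.* For each closed $C$ with $p(C)\ge\theta$, and each item $x$ with $p(C\cup\{x\})<\theta$, take the set of transactions containing $C\cup\{x\}$. This gives at most $mN$ sets.

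Given $X$ with $p(X)<\theta$, choose a maximal $Y\subset X$ with $p(Y)\ge\theta$, and an item $x\in X\setminus Y$. Let $C$ be the closure of $Y$. Then $p(C\cup\{x\})=p(Y\cup\{x\})<\theta$. Every transaction of positive probability that contains $X$ also contains $C\cup\{x\}$, as required.

For fixed $C$, the probabilities of these sets sum to at most $\sum_xp(\{x\})=L$. While two of them have probability at most $\theta/2$, replace the two by their union. This preserves the required properties and does not increase the sum. At the end all but at most one have probability above $\theta/2$, so at most $1+2L/\theta$ remain. ∎

Let $t_A$ be the number of positions of the batch whose transaction lies in $A$, and put
$$\varphi(t)=\sum_{i\ge\sigma B}\binom ti.$$
An FCI is the intersection of the transactions that contain it, so it is determined by the set of positions where it occurs. For a spurious FCI, this set has at least $\sigma B$ elements, all among the $t_A$ positions of a single $A\in\mathcal A$. Therefore
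$$Z\le\sum_{A\in\mathcal A}\varphi(t_A).\tag{2}$$

For every $\lambda>0$ we have
$$E\big[e^{\lambda t_A}\big]\le(1-\theta+\theta e^\lambda)^B.\tag{3}$$
For independent transactions this follows from the inequality of arithmetic and geometric means. For sampling without replacement it follows from [7, Theorem 4]: the expectation of a continuous convex function of the sample sum is at most its value under sampling with replacement.

We record some properties of $g$ and $d$. For $a\le2\sigma$,
$$g(a)=a\ln a-\sigma\ln\sigma-(a-\sigma)\ln(a-\sigma),$$
and for $a\ge2\sigma$ we have $g(a)=a\ln2$. Thus, on $(\sigma,1)$,
$$g'(a)=\max\Big\{\ln\frac a{a-\sigma},\,\ln2\Big\},\qquad d'(a)=\ln\frac{a(1-\theta)}{\theta(1-a)}.$$
So $g$ is concave and increasing, while $d$ is convex, increasing, and positive. For any $\gamma>0$, the derivative of $g/\gamma-d$ tends to $+\infty$ at $\sigma$ and to $-\infty$ at $1$. Its maximum is therefore attained in the open interval $(\sigma,1)$.

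**Lemma 3** *For every $\gamma>0$ and $A\in\mathcal A$,*
$$E\big[\varphi(t_A)^{1/\gamma}\big]\le\exp\Big(B\max_{\sigma\le a\le1}\big(g(a)/\gamma-d(a)\big)\Big).$$

*Proof.* We have $\varphi(t)=0$ for $t<\sigma B$. Otherwise $\varphi(t)\le e^{Bg(t/B)}$. This follows from the standard estimate $\sum_{i\ge\alpha t}\binom ti\le e^{tH(\alpha)}$ when $\alpha=\sigma B/t\ge1/2$, and from $\varphi(t)\le2^t$ when $\alpha<1/2$.

Let $a$ maximize $g/\gamma-d$, and put $\lambda=g'(a)/\gamma=d'(a)>0$. The concave function $g$ lies below its tangent at $a$. Hence, for all $0\le t\le B$,
$$\varphi(t)^{1/\gamma}\le\exp\big(Bg(a)/\gamma+\lambda(t-aB)\big).$$
Substituting $\lambda=d'(a)$ gives
$$\ln(1-\theta+\theta e^\lambda)=\ln\frac{1-\theta}{1-a}=\lambda a-d(a).$$
Taking expectations and using (3) proves the lemma. ∎

Now let $\gamma\ge\max\{1,c\}$. Since $g\le c\,d$, for every $a\in[\sigma,1]$ we have
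$$g(a)/\gamma-d(a)\le-(1-c/\gamma)\,d(a)\le-(1-c/\gamma)\,d(\sigma).$$
Since $\gamma\ge1$, (2) implies $Z^{1/\gamma}\le\sum_A\varphi(t_A)^{1/\gamma}$. Lemmas 2 and 3 now give (1). Statement 1 is Markov's inequality with $\gamma=\max\{1,c\}$, and statement 2 is the case $\gamma=1$. ∎

## Appendix B: Proof of Proposition 1

To prove (1), note that $c\le1$ if and only if $\max(g-d)\le0$. The concave function $g-d$ has zero derivative at $a^*=\sigma+(1-\sigma)\theta$, which lies between $\sigma$ and $\min\{2\sigma,1\}$. Using $a^*-\sigma=(1-\sigma)\theta$ and $1-a^*=(1-\sigma)(1-\theta)$, we get
$$g(a^*)-d(a^*)=\sigma\ln\rho-(1-\sigma)\ln(1-\sigma).$$
This is nonpositive exactly when $\rho\le\rho^*(\sigma)$.

To prove (2), use $(1-a)\ln\frac{1-a}{1-\theta}\ge\theta-a$. With $a=\sigma x$ this gives $d(a)\ge\sigma(x\ln(x/\rho)-x+\rho)$, while $g(a)=\sigma xH(\max\{1/x,1/2\})$.

To prove (3), write $\eta=1-\rho$ and $a=\sigma(1+v)$. If $v$ is bounded away from $0$, then $g(a)/d(a)$ is bounded uniformly in $\rho$, because $d(a)\ge\mathrm{KL}(a\|\sigma)$. As $v,\eta\to0$,
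$$g(a)\sim\sigma v\ln\frac1v,\qquad d(a)\sim\frac{\sigma(v+\eta)^2}{2(1-\sigma)}.$$
It thus suffices to show that the supremum of $f(v)=v\ln(1/v)/(v+\eta)^2$ is asymptotic to $\ell/(4\eta)$, where $\ell=\ln(1/\eta)$. This value is attained at $v=\eta$. For $v\ge\eta/\ell$ we have $f(v)\le(\ell+\ln\ell)/(4\eta)$, since $v/(v+\eta)^2\le1/(4\eta)$. For $v<\eta/\ell$ we have $f(v)=O(1/\eta)$. ∎

## Appendix C: Proof of Theorem 2

One family of sources serves for all three statements. Its parameters are positive integers $j\le k$, $q$, and $h$, and a probability $u\in(0,1)$.

- There are $k$ groups of $q$ hidden *switches* each.
- An *item* is a pair $(V,\ell)$, where $V$ is a set of $j$ switches from distinct groups and $\ell\in\{1,\dots,h\}$.
- The *color* of $(V,\ell)$ is $(J,\ell)$, where $J$ is the set of groups that $V$ meets. There are $K=\binom kjh$ colors and $m=Kq^j$ items.
- To draw a transaction, turn each switch on independently with probability $u$, and independently draw a uniform color. The transaction consists of the items whose switches are all on and whose color is not the one drawn.

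A *root* is a choice of one switch from each group. It is *active* at a position of the batch if all its $k$ switches are on there. For each color, exactly one item of that color uses only switches of a given root.

The idea is that one of the $q^k$ roots will be active unusually often, and its items will then generate many FCIs. Tying each item to $j$ switches keeps these itemsets infrequent in the source.

**Lemma 4** *If $0\le n\le k$ is an integer with $u^{n+1}<\theta$, then $N\le(kq+1)^n\,2^{(n/k)^jK}$.*

*Proof.* An itemset that involves more than $n$ switches has probability at most $u^{n+1}<\theta$. There are at most $(kq+1)^n$ sets of at most $n$ switches. Each such set supports at most $\binom njh\le(n/k)^jK$ items. ∎

**Lemma 5** *Fix $\eta\in(0,1)$ and let $K\ge B/\eta$. Condition on any states of the switches in which some root is active at exactly $t\ge\sigma B$ positions. Then $M\ge e^{-3\eta B}\varphi(t)$ with probability $1-o(1)$, uniformly in the conditioning.*

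*Proof.* Let $A$ be the set of these $t$ positions, and reveal their colors one at a time. Each repeats an earlier color with conditional probability at most $B/K\le\eta$. So with probability $1-o(1)$ there are at most $2\eta B$ repeats. In that case all but at most $4\eta B$ positions of $A$ are *lonely*, meaning that no other position of $A$ has their color.

Let $R$ be a set of at most $t-\sigma B$ lonely positions. Let $X_R$ consist of the items of the root whose colors were drawn at positions of $R$. Within $A$, the itemset $X_R$ occurs exactly at the positions $A\setminus R$. Hence the closures of the $X_R$ in the batch are distinct FCIs.

The set $A$ has $\varphi(t)$ subsets of size at most $t-\sigma B$. Deleting their non-lonely elements is a map onto the sets $R$ that is at most $2^{4\eta B}$-to-one. Finally, $4\ln2<3$. ∎

The next lemma is a version of the multivariate covering lemma of information theory [4]. We include its proof.

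**Lemma 6** *Fix $k$, $u$, $a\in(u^k,1)$, and $\beta>\mathrm{KL}(a\|u^k)/k$. Let $q=\lceil e^{\beta B}\rceil$. With probability $1-o(1)$, some root is active at $(a+o(1))B$ positions.*

*Proof.* Let $Q$ be the product distribution on $\{0,1\}^k$ with parameter $u$. Let $P$ give mass $a$ to the all-ones vector and be proportional to $Q$ elsewhere. Then $\mathrm{KL}(P\|Q)=\mathrm{KL}(a\|u^k)$. For $J\subseteq\{1,\dots,k\}$, write $P_J$ and $Q_J$ for the marginals on $J$.

Since $P$ is invariant under permutations of the coordinates, the conditional entropy of a coordinate given the preceding ones is nonincreasing. The entropy of $P_J$ is therefore at least $|J|/k$ times that of $P$, which is a case of Han's inequality [6]. The cross-entropy of $P_J$ relative to $Q_J$ is exactly proportional to $|J|$. Subtracting,
$$\mathrm{KL}(P_J\|Q_J)\le\frac{|J|}k\,\mathrm{KL}(a\|u^k).\tag{4}$$

Choose distributions $P^B\to P$ whose masses are multiples of $1/B$. Let $\pi_J$ be the probability that $B$ independent draws from $Q_J$ have empirical distribution $P^B_J$, with $\pi_\emptyset=1$. The method of types [3, Theorem 11.1.4] gives
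$$\pi_J\ge(B+1)^{-2^k}\exp\big(-B\,\mathrm{KL}(P_J^B\|Q_J)\big).$$
By (4) and the choice of $\beta$, we have $q^{|J|}\pi_J\to\infty$ for every nonempty $J$.

Call a root *good* if the $B$ state vectors of its switches have empirical distribution $P^B$. Let $Y$ count the good roots. Then $E[Y]=q^k\pi$, where $\pi=\pi_{\{1,\dots,k\}}$.

Consider two roots that agree exactly in the groups $J$. For both to be good, their shared switches must have empirical distribution $P_J^B$. Given any such states of the shared switches, the two roots are good independently. Each is good with probability $\pi/\pi_J$, by symmetry among the positions. So both are good with probability $\pi^2/\pi_J$.

There are at most $q^{2k-|J|}$ such ordered pairs of roots, and hence
$$\frac{E[Y^2]}{E[Y]^2}\le\sum_J\frac1{q^{|J|}\pi_J}=1+o(1).$$
By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$. A good root is active at $(a+o(1))B$ positions. ∎

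We now choose the parameters. Let $a$ maximize $g/d$. It also maximizes $g/c-d$, so $a\in(\sigma,1)$. Put $\Delta=d(a)$, so that $g(a)=c\Delta$. We may assume $\varepsilon<c$.

Let $\eta>0$ be a small constant, and always take $h=\lceil B/(\eta\binom kj)\rceil$. Then $B/\eta\le K\le B/\eta+O(1)$, and in particular $m\to\infty$.

By Stirling's formula, $\ln\varphi(t)=Bg(a)+o(B)$ whenever $t=(a+o(1))B$. So, given a root active at that many positions, Lemma 5 yields, with probability $1-o(1)$,
$$\ln M\ge(c\Delta-3\eta)B-o(B).\tag{5}$$

*Statement 1.* Take $k=j=1$, and choose $u<\theta$ with $\mathrm{KL}(a\|u)<\Delta+\eta$. Lemma 4 with $n=0$ gives $N=1$. Lemma 6 with $\beta=\Delta+\eta$ shows that (5) holds with probability $1-o(1)$. Also $\ln m=(\Delta+\eta)B+o(B)$. For small enough $\eta$ we have $c\Delta-3\eta>(c-\varepsilon)(\Delta+\eta)$, which proves the statement.

*Statement 2.* Choose the following constants, in order:

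- a rational $\nu\in(0,1)$ with $\mathrm{KL}(a\|\theta^{1/\nu})<\Delta+\eta$;
- an integer $j$ with $\nu^j\le\eta^2$;
- an integer $k\ge j/\eta$ such that $n=\nu k$ is an integer.

Set $u=\theta^{1/n}$, so that $u^{n+1}<\theta$ and $u^k=\theta^{1/\nu}$. Lemma 6 with $\beta=(\Delta+\eta)/k$ shows that (5) holds with probability $1-o(1)$. From $m=Kq^j$ and Lemma 4,
$$\ln m\le\eta(\Delta+\eta)B+o(B),$$
$$\ln N\le n\ln(kq+1)+\eta^2K\le(\Delta+2\eta)B+o(B).$$
For small enough $\eta$ we have
$$c\Delta-3\eta>\frac{\eta(\Delta+\eta)}{\varepsilon}+(c-\varepsilon)(\Delta+2\eta),$$
which proves the statement.

*Statement 3.* Take $k=j=q=1$ and $u$ as for statement 1. Then $N=1$ and $m=\lceil B/\eta\rceil$. The single root is active at exactly $\lceil aB\rceil$ positions with probability $\exp(-B\,\mathrm{KL}(a\|u)-o(B))$, which is at least $e^{-(\Delta+\eta)B-o(B)}$. Combining this with (5),
$$\ln E[M]\ge\big((c-1)\Delta-4\eta\big)B-o(B).$$
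If $c>1$ and $\eta<(c-1)\Delta/4$, the right-hand side is $\Omega(m)$. ∎
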